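# The Value of Past Samples in Risk-Averse Online Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated convex games in which an agent minimizes the conditional value at risk (CVaR) of its cost and observes only its own cost values. Existing methods reuse past samples, but their regret rates do not improve as a result. We determine what past samples are worth. For any bounds on how often the hidden opponents move at each spatial scale, and any number of samples per episode, we give upper and lower bounds on the minimax regret. They match up to dimension and logarithmic factors and an additive $\sqrt T$, which is absorbed when there is one sample per episode. In that case, opponents with quadratic variation $V$ cause regret $\tilde\Theta(\min\{T,\sqrt{T(1+V)/\alpha}\})$ at risk level $\alpha$. For two-point feedback we also give an efficient momentum method that attains the optimal rate and has quadratic variation $O(\ln^2T)$. When $N$ agents use it, each has regret $\tilde O(\sqrt{NT/\alpha})$ without repeated play.

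## I. Introduction

Online convex games model agents that act repeatedly in a shared environment, such as a market or a road network, and learn from the costs they incur. A risk-neutral agent can ignore how the others behave: one cost sample per episode gives regret $\tilde O(\sqrt T)$ against arbitrary opponents [1], [2]. An agent that minimizes CVaR cannot. A single sample gives no unbiased estimate of CVaR, and older samples were drawn under different, unobserved actions of the opponents.

Wang, Shen and Zavlanos [3] let all agents repeat each joint action about $T^a$ times, $a\in(0,1)$, and obtain regret $\tilde O(T^{1-a/4})$. Wang et al. [4] add a momentum term that reuses the whole history of samples, assuming that the cumulative distribution function (CDF) of the cost is Lipschitz in the joint action. Their method is faster in experiments, but its analysis sends the momentum parameter to zero and gives the same rate. Two questions remain. How much can past samples reduce the regret, and what does the CDF assumption contribute?

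In this paper, we answer both. Suppose that each episode provides $n$ samples, that the CDF has Lipschitz constant $C_0$, and that the opponents make at most $m_k$ moves of size greater than $2^{-k}$. In normalized units, define

$$
\mathcal R=\max_{1\le k\le\lceil\log_2T\rceil}2^{-k}\min\left\{\sqrt{\frac{T(1+m_k)}{n\alpha}},\ \frac{C_02^{-k}T}{\alpha},\ T\right\}.\tag{1}
$$

Theorem 1 gives regret $\tilde O(\sqrt T+\mathcal R)$ with the one-point feedback of [4]. Theorem 2 shows that every algorithm suffers $\tilde\Omega(\mathcal R)$. Thus, at scale $2^{-k}$, the history multiplies the effective sample size by $T/(1+m_k)$, and the CDF assumption makes the cost of small moves quadratic in their size.

We then show that learning agents can keep $m_k$ small. Theorem 3 gives an efficient two-point method whose own actions satisfy $m_k=O(4^k\ln^2T)$, whatever costs it observes.

The variational formula for CVaR [5] is used for stochastic convex bandits in [6], where the best action has a single value at risk (VaR). In a game, its VaR changes with the opponents, and the agent generally receives no samples at that action. The first-order method of [7] also reuses all samples, but its agents observe the joint action and re-evaluate their known costs on past noise. The work in [8] bounds dynamic CVaR regret using batches of samples, and [9] learns a threshold online to control the CVaR of the pooled losses. To our knowledge, no earlier work determines the minimax CVaR regret in terms of the opponents' movement.

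Our upper bound uses the exploration theorem of [1] and the exploration-by-optimization framework of [10], [11]. The new step treats the unknown VaR as a hedge, which preserves convexity and reduces its tracking cost to a variance. Multiscale descriptions of a moving comparator appear in [12]. The lower bound uses moment matching, as in [13]. The efficient method draws on negative momentum [14] and on the idea of letting negative regret pay for changes to an algorithm [15].

Section II defines the problem, and Section III collects preliminary results. Sections IV and V prove the upper and lower bounds. Section VI presents the momentum method, and Section VII concludes.

## II. Problem definition

There are $N$ agents. Agent $i$ chooses $x_i$ in a convex body $\mathcal X_i\subset\mathbb R^{d_i}$ of diameter at most $D_x$ and incurs the random cost $J_i(x_i,x_{-i},\xi_i)$. We use the three assumptions of [4].

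**Assumption 1.** For every $\xi_i$, the cost $J_i$ is convex in $x_i$, and $|J_i|\le U$.

**Assumption 2.** For every $\xi_i$, the cost $J_i$ is $L_0$-Lipschitz in the joint action.

**Assumption 3.** The CDFs of $J_i$ at joint actions $w$ and $w'$ differ uniformly by at most $C_0\|w-w'\|$.

After enlarging $U$ so that $U\ge L_0D_x$ and changing units, we take $U=L_0=1$ and $D_x\le1$. We allow $C_0\in[12,\infty]$, where $C_0=\infty$ means that Assumption 3 is dropped.

Fix an agent and omit its index. Write $x$ for its action, $y$ for the actions of the others, and $\alpha\in(0,1)$ for its risk level. Its CVaR is

$$
C(x,y)=\min_{v\in\mathbb R}L(x,y,v),\qquad L(x,y,v)=v+\tfrac1\alpha\mathbb E\,(J(x,y,\xi)-v)_+ .
$$

The minimum is attained at the VaR $\nu(x,y)=\inf\{v:\mathbb P(J(x,y,\xi)\le v)\ge1-\alpha\}$ [5].

In episode $t=1,\dots,T$, where $T\ge4$, the agent plays $x_t$ and observes $J(x_t,y_t,\xi_t^j)$ for $n$ fresh independent noises $\xi_t^1,\dots,\xi_t^n$. It does not know $J$ and never observes $y_t$. The opponents may use the entire past, but not the agent's current randomization. The regret is

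$$
R(T)=\sum_{t=1}^TC(x_t,y_t)-\min_{u\in\mathcal X}\sum_{t=1}^TC(u,y_t).
$$

Let $M_\epsilon(y)$ be the largest $m$ for which there are times $s_1<t_1\le s_2<t_2\le\dots\le s_m<t_m$ with $\|y_{t_j}-y_{s_j}\|>\epsilon$ for every $j$. Put $K=\lceil\log_2T\rceil$. A *profile* $\mathbf m$ is a list of integers $0\le m_1\le\dots\le m_K\le T-1$. The opponents *obey* $\mathbf m$ if $M_{2^{-k}}(y)\le m_k$ for all $k$, on every realization. Taking $m_k=T-1$ imposes no restriction.

We also use the quadratic variation

$$
\mathsf V(y)=\max_{t_0<t_1<\cdots}\ \sum_j\|y_{t_j}-y_{t_{j-1}}\|^2 .
$$

Since $\epsilon^2M_\epsilon\le\mathsf V$, opponents with $\mathsf V(y)\le V$ obey the profile $m_k=\min\{T-1,\lfloor4^kV\rfloor\}$, for which

$$
\mathcal R\le\sqrt{T(1+V)/(n\alpha)}.\tag{2}
$$

Throughout, $c$ is a universal positive constant that may change between lines, $\mathcal P$ is Euclidean projection, and $\mathbf 1$ is the all-ones vector. For a confidence level $\gamma\in(0,1)$, put $\Lambda=d\ln(3T/\gamma)$. Tildes hide logarithmic factors and polynomials in $d$.

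## III. Preliminary results

Since $R(T)\le2T$, our upper bounds are trivial when $\mathcal R\ge T/2$. In this section and the next, assume $\mathcal R<T/2$. The first entry in (1) then attains the minimum at $k=1$. With $\sigma=(n\alpha)^{-1/2}$, this gives

$$
\sigma^2T\le4\mathcal R^2,\qquad\sigma^2<T.\tag{3}
$$

The first lemma bounds the cost of using an outdated VaR.

**Lemma 1.** If $\|y-y'\|\le\epsilon$, then $|\nu(x,y)-\nu(x,y')|\le\epsilon$ and

$$
L(x,y,\nu(x,y'))\le C(x,y)+C_0\epsilon^2/\alpha,\qquad L(x,y,\nu(x,y')+\epsilon)\le C(x,y)+2\epsilon .
$$

*Proof.* The two costs differ by at most $\epsilon$ for every $\xi$, so their quantiles do too. Let $F,F'$ be their CDFs. The right derivative of $L(x,y,\cdot)$ is $(F(v)-1+\alpha)/\alpha\le1$, which gives the last inequality. Strictly between the two quantiles, $1-\alpha$ lies between $F(v)$ and $F'(v)$. There the derivative has absolute value at most $C_0\epsilon/\alpha$, and integration gives the remaining inequality. ∎

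Next we split the VaR of a fixed action into scales. Let

$$
H=\prod_{k=1}^K[-b_k,b_k],\qquad b_k=3\cdot2^{-k},\qquad\Sigma h=\sum_kh_k .
$$

Note that $\operatorname{diam}(H)^2\le12$ and $|\Sigma h|\le3$ on $H$.

**Lemma 2.** Suppose that the opponents obey $\mathbf m$. For each $u\in\mathcal X$ there are points $h_t^u\in H$, each determined by $y_1,\dots,y_t$, such that

$$
L(u,y_t,\Sigma h^u_t)\le C(u,y_t)+\min\{1,(8\mathcal R+2)/T\}.\tag{4}
$$

Moreover, for all $a_1,\dots,a_{T+1}\in H$,

$$
\sum_{t=1}^T\left(\|a_t-h_t^u\|^2-\|a_{t+1}-h_t^u\|^2\right)\le Q:=\frac{72K\mathcal R^2}{\sigma^2T}.\tag{5}
$$

*Proof.* Let $k^*$ be the largest $k$ at which the first entry in (1) attains the minimum. By monotonicity, it does so for every $k\le k^*$. Put $\epsilon=2^{-k^*}$.

Set $y_1^k=y_1$. For $t\ge2$, set $y_t^k=y_t$ if $\|y_t-y_{t-1}^k\|>2^{-k}$, and $y_t^k=y_{t-1}^k$ otherwise. Then $\|y_t^k-y_t\|\le2^{-k}$, and $y^k$ changes at most $m_k$ times. Define

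$$
h^u_{t,1}=\nu(u,y_t^1)+\epsilon\,\mathbb 1\{C_0\epsilon>\alpha\},\qquad h^u_{t,k}=\nu(u,y_t^k)-\nu(u,y_t^{k-1})\quad(2\le k\le k^*),
$$

and set the other coordinates to zero. By Lemma 1, $h_t^u\in H$ and the excess in (4) is at most $2\epsilon\min\{C_0\epsilon/\alpha,1\}\le1$. If $k^*<K$, the term $k^*+1$ of (1) bounds this excess by $8\mathcal R/T$. If $k^*=K$, it is at most $2/T$.

In (5), coordinate $k$ telescopes to at most $4b_k^2$ on each interval where $h^u_{t,k}$ is constant. For $k\le k^*$ there are at most $1+2m_k$ such intervals, which contribute at most $72\cdot4^{-k}(1+m_k)\le Q/K$. For $k>k^*$ there is one interval, and $4b_k^2\le Q/K$ by (3). ∎

Let $\mathcal F$ be the set of convex $1$-Lipschitz functions $\mathcal X\to[-1,1]$. The following result is due to Lattimore.

**Lemma 3.** Let $\bar f\in\mathcal F$, and let $f$ be a random element of $\mathcal F$ taking finitely many values. There is a probability measure $\mu$ on $\mathcal X$ with

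$$
\int\bar f\,d\mu-\mathbb E\min f\le\frac6T+\Big(\beta\int\mathbb E(\bar f-f)^2d\mu\Big)^{1/2},\qquad\beta=c\,d^4\ln(dT)\ge1 .
$$

*Proof.* Theorem 3 of [1] states this inequality, with $1/T$ in place of $6/T$ and $\beta=c\,d^4\ln(Td/m)$, for functions $\mathcal K\to[0,1]$ that are $T$-Lipschitz and $m$-strongly convex. There $\mathcal K$ is a convex body containing a unit ball, and $m=1/((T+1)\operatorname{diam}(\mathcal K)^2)$.

By John's theorem, an affine image $\mathcal K$ of $\mathcal X$ lies between the centered balls of radii $1$ and $d$. Since $D_x\le1$, members of $\mathcal F$ remain $1$-Lipschitz in these coordinates. Apply the cited theorem after replacing each function $f$ by $\frac{T(1+f)}{2(T+1)}+m\|\cdot\|^2$. The quadratic lies in $[0,1/(T+1)]$ and cancels in differences. ∎

## IV. A one-point method with optimal sample reuse

The method must combine a threshold learned from the past with the $n$ current samples. We do this through a loss that depends only weakly on the threshold when $n$ is large. Write $\bar w$ for the average coordinate of $w\in\mathbb R^n$, and let

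$$
\lambda=8\max\{\sigma,\sigma^2\}\ln T,\qquad W=\{w\in[0,1/\alpha]^n:|\bar w-1|\le\lambda\},
$$

$$
\ell(z,v)=\max_{w\in W}\Big\{v+\frac1n\sum_{j=1}^nw_j(z_j-v)\Big\},\qquad\rho(Z)=\inf_v\mathbb E\,\ell(Z,v).
$$

The loss $\ell$ is jointly convex and nondecreasing in $z$. It satisfies $\ell(z,v)\ge\bar z$ and $\ell(z+b\mathbf 1,v+b)=\ell(z,v)+b$. Hence $\rho$ is convex, monotone and $1$-Lipschitz in the supremum norm.

Let $z\in[-1,1]^n$. For $v\ge1$ the maximum can be restricted to $\bar w\le1$, so $\ell(z,\cdot)$ is nondecreasing there. Likewise, it is nonincreasing for $v\le-1$. Thus, for $Z\in[-1,1]^n$, the infimum defining $\rho(Z)$ is attained in $[-1,1]$. Taking $v=1$ shows that $\rho(Z)\le1$.

**Lemma 4.** Let $Z\in[-1,1]^n$ have i.i.d. coordinates with CVaR $C$. For all $v$,

$$
C-4/T\le\mathbb E\,\ell(Z,v)\le v+\tfrac1\alpha\mathbb E(Z_1-v)_+ .
$$

*Proof.* Dropping the constraint on $\bar w$ gives the upper bound. For the lower bound we may assume $|v|\le1$. Let $w_j$ equal $1/\alpha$ when $Z_j$ is above the VaR and $0$ when it is below. At the VaR, choose its value in $[0,1/\alpha]$ so that $\mathbb Ew_j=1$. Then $v+\frac1n\sum_jw_j(Z_j-v)$ has mean $C$. This variable is at most $\ell(Z,v)$ if $w\in W$, and at most $\ell(Z,v)+2(1+\bar w)$ otherwise. Bernstein's inequality gives

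$$
\mathbb P(w\notin W)\le2\exp\Big(-\frac{\lambda^2}{2\sigma^2(1+\lambda/3)}\Big)\le2T^{-3}.
$$

Since $\mathbb E(1+\bar w)^2\le4+\sigma^2\le2T$, Cauchy–Schwarz bounds the error by $4/T$. ∎

Fix a $1/T$-net $\mathcal U\subset\mathcal X$ with $|\mathcal U|\le(3T)^d$, and round all observed costs to multiples of $1/T$. We use three objects.

- A *state* $(q,a)$ consists of a distribution $q\ge1/(T|\mathcal U|)$ on $\mathcal U$ and a map $a:\mathcal U\to H$.
- A *decision* consists of an action $x\in\mathcal U$ and a map from rounded observations to new states $(q',a')$.
- A *scenario* $(M,u,h)$ consists of the law $M$ of a random function in $\mathcal F$, a point $u\in\mathcal U$, and a point $h\in H$ with $L_M(u,\Sigma h)\le2$. Here $C_M$ and $L_M$ denote $C$ and $L$ for costs drawn from $M$.

Let $\tau\in(0,1/3]$ and $\omega=\min\{1,\lambda^2\}$. For a state, a decision and a scenario, define

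$$
A_1=\tau\big(C_M(x)-L_M(u,\Sigma h)\big),\qquad A_2=\frac12\ln\frac{q(u)}{q'(u)},
$$

$$
A_3=\frac{\omega}{216}\left(\|a'(u)-h\|^2-\|a(u)-h\|^2\right).
$$

The next lemma says that regret can be paid for by progress either on the best action or on its VaR.

**Lemma 5.** For every state there is a finitely supported distribution over decisions such that, in every scenario,

$$
\mathbb E\left[e^{A_1}+e^{A_2}+e^{A_3}\right]\le3+\varepsilon_*,\qquad\varepsilon_*=c\left(\beta K(1+\lambda)\tau^2+1/T\right).
$$

*Proof.* The decisions form a compact set, and the left side is Lipschitz in the update map, uniformly over scenarios. At a cost of $1/T$, we may therefore restrict to finitely many decisions. By the minimax theorem, it suffices to find one good decision for each finitely supported prior on scenarios.

Fix such a prior. Draw $(M,u,h)$ from it, and then draw $n$ independent functions from $M$. Let $\mathbf J(x)\in[-1,1]^n$ be their values at $x$.

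*Step 1: a decision for each $x\in\mathcal X$.* Play the nearest net point $\hat x$, and let $Y$ be the rounded observation. Then $\|Y-\mathbf J(x)\|_\infty\le2/T$. Let $P$ be the law of $Y$ and $P_u$ its law given $u$, with $P_u=P$ when $u$ has prior probability zero. Put

$$
\Delta=\Delta(u,Y)=\mathbb E[h\mid u,Y]-\mathbb E[h\mid u],
$$

with $\Delta=0$ on null events. For every $u'\in\mathcal U$, update

$$
q'(u')=\Big(1-\frac1T\Big)\frac{q(u')P_{u'}(Y)}{\Pi(Y)}+\frac1{T|\mathcal U|},\qquad a'(u')=\mathcal P_H\big(a(u')+\Delta(u',Y)\big),
$$

where $\Pi=\sum_{u'}q(u')P_{u'}$. Leave the state unchanged if $P(Y)=0$.

Let $\mathrm{He}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance, and let $\tilde u$ be an independent copy of $u$. By Cauchy–Schwarz,

$$
\mathbb E\sqrt{\frac{\Pi(Y)}{P_u(Y)}}=\big\langle\sqrt\Pi,\mathbb E\sqrt{P_u}\big\rangle\le\big\|\mathbb E\sqrt{P_u}\big\|_2=\sqrt{1-\tfrac12\mathbb E\,\mathrm{He}^2(P_u,P_{\tilde u})}.
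$$

Convexity of $\mathrm{He}^2$ and the bound $(1-1/T)^{-1/2}\le1+1/T$ give

$$
\mathbb Ee^{A_2}\le1+1/T-\tfrac14\mathbb E\,\mathrm{He}^2(P_u,P).
$$

Next, $A_3\le\omega G/216$, where $G=2\langle\Delta,a(u)-h\rangle+\|\Delta\|^2$. Since $\mathbb E[\Delta\mid u]=0$ and $\mathbb E\langle\Delta,h\rangle=\mathbb E\|\Delta\|^2$, we have $\mathbb EG=-\mathbb E\|\Delta\|^2$. Also $|G|\le3\sqrt{12}\|\Delta\|\le36$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

$$
\mathbb E[e^{A_2}+e^{A_3}]\le2+\frac1T-I(x),\qquad I(x)=\frac14\mathbb E\,\mathrm{He}^2(P_u,P)+\frac{\omega}{432}\mathbb E\|\Delta\|^2.\tag{6}
$$

*Step 2: the hedged costs.* Let $\rho_u$ be $\rho$ computed conditionally on $u$, and let $\tilde v=\Sigma h-\mathbb E[\Sigma h\mid u]$. Define

$$
\bar f(x)=\rho(\mathbf J(x)),\qquad f_u(x)=\min_{\theta\in[0,1]}\rho_u\big(\mathbf J(x)-\theta\tilde v\mathbf 1\big).
$$

Both functions are $1$-Lipschitz. They are convex, since partial minimization preserves joint convexity. They take values in $[-1,1]$: for $f_u$, use $\theta=0$ for the upper bound, and $\ell(z,v)\ge\bar z$ with $\mathbb E[\tilde v\mid u]=0$ for the lower bound. So both belong to $\mathcal F$.

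Taking $\theta=1$ and the threshold $\mathbb E[\Sigma h\mid u]$ gives $f_u(u)\le\mathbb E[\ell(\mathbf J(u),\Sigma h)\mid u]$. Lemma 4 now yields

$$
\mathbb E\big[C_M(\hat x)-L_M(u,\Sigma h)\big]\le\bar f(x)-\mathbb E\min f_u+5/T.\tag{7}
$$

*Step 3: $I$ controls $\bar f-f_u$.* Replacing $\mathbf J(x)$ by $Y$ gives

$$
|\bar f(x)-f_u(x)|\le\frac4T+|\rho(Y)-\rho_u(Y)|+\max_{\theta\in[0,1]}\big[\rho_u(Y)-\rho_u(Y-\theta\tilde v\mathbf 1)\big].\tag{8}
$$

For the middle term, consider two laws $P',P''$ of the rounded observation. Let $v_0\in[-1,1]$ be optimal for $P'$, and put $\psi=1+\ell(\cdot,v_0)$. Then $0\le\psi\le4(1+\lambda)$ and $\mathbb E_{P'}\psi\le2$. The triangle inequality gives $\sqrt{\mathbb E_{P''}\psi}\le\sqrt{\mathbb E_{P'}\psi}+s$, where $s=2\sqrt{1+\lambda}\,\mathrm{He}(P',P'')$. Hence

$$
\rho(P'')-\rho(P')\le\min\{2,\ 2\sqrt2s+s^2\}\le4s.
$$

By symmetry, the middle term of (8) is at most $8\sqrt{1+\lambda}\,\mathrm{He}(P_u,P)$.

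For the last term, condition on $u$. Since $Y$ takes finitely many values, first-order optimality of the threshold provides maximizers $w=w(Y)\in W$ with

$$
\mathbb E[\bar w\mid u]=1,\qquad\rho_u(Y)=\mathbb E[\langle w,Y\rangle/n\mid u].
$$

Using these same weights for $Y-\theta\tilde v\mathbf 1$, at any threshold, shows that the last term of (8) is at most

$$
|\mathbb E[\bar w\tilde v\mid u]|=|\mathbb E[(\bar w-1)\Sigma\Delta\mid u]|.
$$

The centered variable $\bar w-1$ lies in $[-\min\{1,\lambda\},\lambda]$, so its variance is at most $\lambda\min\{1,\lambda\}\le(1+\lambda)\omega$. The square of the last term is therefore at most $(1+\lambda)\omega K\,\mathbb E[\|\Delta\|^2\mid u]$. Altogether,

$$
\mathbb E\big(\bar f(x)-f_u(x)\big)^2\le c\left(T^{-2}+K(1+\lambda)I(x)\right).\tag{9}
$$

*Step 4: choice of the action.* Take $\mu$ from Lemma 3, and put $\bar I=\int I\,d\mu$. Since $|A_1|\le3\tau\le1$, we have $e^{A_1}\le1+A_1+9\tau^2$. By (6), (7) and (9), the $\mu$-average of $\mathbb E[e^{A_1}+e^{A_2}+e^{A_3}]-3$ is at most

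$$
c\tau\sqrt{\beta K(1+\lambda)\bar I}-\bar I+c\left(\tau\sqrt\beta/T+\tau^2+1/T\right).
$$

Maximizing over $\bar I\ge0$ bounds this by $\varepsilon_*$. Some $x$ does at least as well as the average. ∎

**Algorithm 1: Risk-averse learning with one-point feedback**

1. Start with $q$ uniform and $a=0$.
2. In each episode, draw a decision from the distribution of Lemma 5 for the current state.
3. Play its action $n$ times, round the costs, and apply its update map.

**Theorem 1.** Let Assumptions 1–3 hold, and let the opponents obey $\mathbf m$. For a suitable $\tau$, Algorithm 1 achieves, with probability at least $1-\gamma$,

$$
R(T)\le c\,d^{5/2}\ln^{5/2}(dT/\gamma)\,\big(\sqrt T+\mathcal R\big).
$$

*Proof.* Fix $u\in\mathcal U$. In episode $t$, use the scenario formed by the law of $J(\cdot,y_t,\xi)$, the point $u$, and $h_t^u$. It is admissible by (4), and it is determined before the agent's draw. By Lemma 5 and convexity, the conditional mean of $\exp((A_1+A_2+A_3)/3)$ is at most $e^{\varepsilon_*/3}$. Markov's inequality and a union bound give, with probability at least $1-\gamma$,

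$$
\sum_t(A_{1,t}+A_{2,t}+A_{3,t})\le T\varepsilon_*+3\Lambda\qquad\text{for all }u\in\mathcal U.
$$

Telescoping gives $\sum_tA_{2,t}\ge-\Lambda/2$, and (5) gives $\sum_tA_{3,t}\ge-\omega Q/216$. Using (4) and the net property,

$$
R(T)\le3+8\mathcal R+c\left(\beta K(1+\lambda)T\tau+\frac{\Lambda+\omega Q}{\tau}\right).
$$

Choose $\tau$ to equalize the two terms in parentheses. This gives

$$
R(T)\le3+8\mathcal R+c\sqrt{\beta KT(1+\lambda)(\Lambda+\omega Q)}.
$$

If that choice exceeds $1/3$, the square root exceeds $T/3$ and the same bound is trivial.

Finally, (3) gives $T(1+\lambda)\le c(T+\mathcal R^2)\ln T$. The definition of $\lambda$ gives $(1+\lambda)\omega\le c\sigma^2\ln^2T$, so $T(1+\lambda)\omega Q\le c\mathcal R^2\ln^3T$. Substitution completes the proof. ∎

The algorithm depends on $\mathbf m$ and $C_0$ only through the scalar $\tau$.

## V. A matching lower bound

In this section, we construct two random opponents whose cost samples are nearly indistinguishable but who call for opposite actions.

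**Theorem 2.** Let $\alpha\le1/2$. For every $T$, $n$, $\mathbf m$ and $C_0\in[12,\infty]$, there is a two-agent game with scalar actions that satisfies Assumptions 1–3 and has the following property. For every algorithm, some fixed sequence $y$ obeying $\mathbf m$ gives

$$
\mathbb ER(T)\ge c\,\mathcal R/\ln^5T .
$$

This holds even if the agent knows the game and observes the entire functions $J(\cdot,y_t,\xi_t^j)$.

*Proof.* Let $k$ attain the maximum in (1). Put

$$
\delta=2^{-k},\qquad S=1+m_k,\qquad B=2nT/S,\qquad r=\lceil\log_4(4S)\rceil,
$$

$$
\epsilon=\frac1{200r^2}\min\left\{\frac1{\sqrt{B\alpha}},\ \frac{C_0\delta}{\alpha},\ 1\right\}.
$$

*Step 1: the game.* Let $x\in[1,2]$ and $y\in[-\delta/2,\delta/2]$, and let $\zeta,\zeta'$ be independent and uniform on $[0,1]$. At the nodes $y=\delta j/(2r)$, for integers $|j|\le r$, define

$$
Z(y)=\mathbb 1\{\zeta'\le\alpha(1+\epsilon j/r)\},
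$$

and interpolate linearly between them. For a constant $c_*\in[0,3]$ chosen below, set

$$
J(x,y,\xi)=\frac{\delta x}{10r}\big(\zeta+2Z(y)-c_*\big).
$$

The second agent has zero cost.

This cost is linear in $x$ and bounded by $1$. Its slopes in $x$ and $y$ are at most $0.15$ and $0.8$, so Assumptions 1 and 2 hold. The bracket lies in $[-3,3]$ and has density at most $1$, so the CDF of $J$ is $6$-Lipschitz in $x$. Changing $y$ to $y'$ changes the CDF by at most

$$
2\,\mathbb E|Z(y)-Z(y')|=4\alpha\epsilon|y-y'|/\delta\le C_0|y-y'|/2.
$$

Since $C_0\ge12$, Assumption 3 holds.

At node $j$, put $s=\epsilon j/r$. Direct integration shows that the CVaR of $\zeta+2Z$ is

$$
\psi_j=\begin{cases}3-\dfrac1{2(1+s)},&s\ge0,\\[2mm]\dfrac52+\dfrac{3s}2-\dfrac{\alpha s^2}{2(1-\alpha-\alpha s)},&s<0.\end{cases}
$$

In both cases, $\frac52+s-\frac{|s|}2-\psi_j\in[0,\epsilon^2/2]$.

*Step 2: the opponents.* The weights $2^{1-2r}\binom{2r}{r+j}$ define one probability distribution on even $j$ and another on odd $j$. Their moments agree below order $2r$, because a difference of order $2r$ annihilates polynomials of lower degree. Summing by parts twice gives

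$$
\sum_j(-1)^j\binom{2r}{r+j}|j|=-2\binom{2r-2}{r-1}.
$$

Their means of $|j|$ therefore differ by $4^{1-r}\binom{2r-2}{r-1}\ge1/(2r)$.

Let $c_*$ be the midpoint of the two means of $\psi_j$. Label the distributions $\pi_\pm$ so that

$$
\mathbb E_\pm[\psi_j-c_*]=\pm\Gamma,\qquad\Gamma\ge\frac{\epsilon}{8r^2}-\frac{\epsilon^2}4\ge\frac{\epsilon}{9r^2}.
$$

Divide the episodes into $S$ consecutive blocks, each containing at most $B$ samples. Opponent $\pm$ draws a node independently from $\pi_\pm$ for each block and holds it. Every resulting sequence obeys $\mathbf m$, since it has no move larger than $\delta$ and at most $m_k$ moves in total.

*Step 3: indistinguishability.* Reveal every pair $(\zeta,Z)$ to the agent. Relative to node $0$, the likelihood ratio of a block at node $j$ is

$$
\prod_l\big(1+(\epsilon j/r)\chi_l\big),\qquad\chi_l=\frac{Z_l-\alpha}{1-\alpha}.
$$

Under node $0$, the $\chi_l$ are independent and centered, with variance at most $2\alpha$. Put $\phi=2B\alpha\epsilon^2\le1/4$, and expand the product into orthogonal monomials. Terms of degree below $2r$ cancel between the two mixtures, so their squared $L^2$ distance is at most

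$$
4\sum_{l\ge2r}\phi^l/l!\le4\cdot16^{-r}.
$$

Their total variation distance is thus at most $4^{-r}$ per block and $1/4$ overall. Hence $|\mathbb E_+x_t-\mathbb E_-x_t|\le1/4$.

The same expansion bounds the total variation distance between a block at node $j$ and a block at node $0$ by $\frac12\sqrt{e^\phi-1}\le1/(200r^2)$. Let $j_t$ be the node in episode $t$. Under either opponent, $\mathbb E[x_t\mid j_t]$ is then within $1/(200r^2)$ of a constant. The values $\psi_j$ span at most $3\epsilon$, so

$$
|\operatorname{Cov}_\pm(x_t,\psi_{j_t})|\le\frac{3\epsilon}{200r^2}\le\frac\Gamma4 .
$$

*Step 4: the regret.* Compare with $x=1$ against opponent $+$ and with $x=2$ against opponent $-$. This gives

$$
\mathbb E_+R(T)+\mathbb E_-R(T)\ge\frac{\delta\Gamma}{10r}\sum_t\Big(1+\mathbb E_+x_t-\mathbb E_-x_t-\frac12\Big)\ge\frac{\delta\Gamma T}{40r}\ge\frac{c\mathcal R}{r^5}.
$$

Some sequence in the support of one opponent attains half of this bound, and $r=O(\ln T)$. ∎

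Theorems 1 and 2 match, up to dimension and logarithmic factors, whenever $\mathcal R\ge\sqrt T/2$. This includes every profile when $n=1$. Three cases illustrate the result.

- **Unrestricted opponents.** Here $\mathcal R=\frac12\min\{T,T/\sqrt{n\alpha}\}$, and the history does not increase the effective sample size. With the sampling budget $n\asymp T^a$ of [3], [4], Theorem 1 improves $\tilde O(T^{1-a/4})$ to $\tilde O(T^{1-a/2})$.
- **Bounded variation.** Let $n=1$ and $\mathsf V(y)\le V\le T$. By (2) and the construction at $k=1$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{T(1+V)/\alpha}\})$. Past samples can therefore replace repeated play entirely.
- **Small perturbations.** Let $n=1$ and fix $\alpha$. Suppose that the opponents move arbitrarily within a set of diameter $\delta\le1$, as in zeroth-order exploration. The minimax regret is $\tilde\Theta(\sqrt T+\delta T)$ without Assumption 3, and $\tilde\Theta(\sqrt T+\delta^2T)$ for fixed finite $C_0$.

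## VI. A zeroth-order method with negative momentum

When all agents learn, each one's movement makes the others' samples outdated. Ordinary gradient descent does not prevent this. With step size $T^{-1/2}$, alternating gradients can drive it across its domain on the order of $\sqrt T$ times.

In this section, we give a method that controls both its regret and its movement. We take $n=1$ and use two-point feedback [16]: the agent may also evaluate its current sampled cost $J(\cdot,y_t,\xi_t)$ at one nearby action.

Let $\mathcal X$ contain the ball of radius $r_0$ about $x_1$. Put $\delta=r_0/T$ and $\mathcal X^\delta=x_1+(1-1/T)(\mathcal X-x_1)$. All points within distance $\delta$ of $\mathcal X^\delta$ are then feasible.

**Algorithm 2: Risk-averse learning with multiscale momentum**

Set $a_1=0\in H$, $\kappa=\alpha\mathcal R/T$, $\eta_1=\sqrt{\alpha/T}/d$, and anchors $z_1^k=x_1$ for $k=1,\dots,K$. In episode $t$:

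1. Play $x_t$ and draw $s_t$ uniformly from the unit sphere. Observe $J_t=J(x_t,y_t,\xi_t)$ and $J_t'=J(x_t+\delta s_t,y_t,\xi_t)$.
2. Set $\nu_t=\Sigma a_t$, $\ w_t=\mathbb 1\{J_t>\nu_t\}/\alpha$, and $g_t=w_t\frac d\delta(J_t'-J_t)s_t$.
3. Update the threshold by $a_{t+1}=\mathcal P_H\big(a_t-\kappa(1-w_t)\mathbf 1\big)$.
4. Set $z_{t+1}^k=x_t$ if $\|x_t-z_t^k\|>2^{-k-1}$, and $z_{t+1}^k=z_t^k$ otherwise.
5. Set $p_t=\frac1K\sum_k(z_{t+1}^k-z_t^k)$ and $e_t=\frac1K\sum_k\|z_{t+1}^k-z_t^k\|^2$.
6. Update $x_{t+1}=\mathcal P_{\mathcal X^\delta}(x_t-\eta_tg_t-p_t/4)$ and $\eta_{t+1}=\eta_t/(1+e_t/16)$.

Each anchor reset pulls the action back and contributes a negative term to the regret bound. That term pays for a smaller step size.

**Lemma 6.** For arbitrary vectors $g_t$ with $\eta_1\|g_t\|\le1$, and every $u\in\mathcal X^\delta$, Steps 4–6 ensure

$$
\sum_t\langle g_t,x_t-u\rangle\le\frac1{\eta_1}+\eta_1\sum_t\|g_t\|^2,\qquad\mathsf V(x)\le1+272K\ln(8T).
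$$

*Proof.* Let $\Phi_t=\|x_t-u\|^2+\frac1{4K}\sum_k\|z_t^k-u\|^2\in[0,5/4]$. Whether or not anchor $k$ is reset,

$$
\|z_{t+1}^k-u\|^2-\|z_t^k-u\|^2=2\langle z_{t+1}^k-z_t^k,x_t-u\rangle-\|z_{t+1}^k-z_t^k\|^2.
$$

Nonexpansiveness of the projection and $\|p_t\|^2\le e_t$ give

$$
\|x_{t+1}-u\|^2\le\|x_t-u\|^2-\langle2\eta_tg_t+p_t/2,\,x_t-u\rangle+2\eta_t^2\|g_t\|^2+e_t/8.
$$

The terms in $p_t$ cancel in the potential, leaving

$$
\Phi_{t+1}\le\Phi_t-2\eta_t\langle g_t,x_t-u\rangle+2\eta_t^2\|g_t\|^2-e_t/8.
$$

Divide by $2\eta_t$ and sum. Since $\eta_t$ is nonincreasing and $e_t/(16\eta_t)=1/\eta_{t+1}-1/\eta_t$,

$$
\sum_t\langle g_t,x_t-u\rangle\le\frac1{\eta_1}+\eta_1\sum_t\|g_t\|^2-\frac3{8\eta_{T+1}}.
$$

This proves the first claim. The left side is at least $-T/\eta_1$, so $\eta_1/\eta_{T+1}\le8T$. Since $e_t\le1$, taking logarithms gives $\sum_te_t\le17\ln(8T)$.

Let $N_k$ count the resets of anchor $k$. Then $\sum_k4^{-k-1}N_k\le17K\ln(8T)$. If $s<t$ and $\|x_t-x_s\|>2^{-k}$, anchor $k$ is reset during $(s,t]$. Any subsequence therefore has at most $N_k$ increments of length in $(2^{-k},2^{1-k}]$. Their squares sum to at most $4^{1-k}N_k$. Increments of length at most $2^{-K}$ contribute at most $1$ in total. Summing over $k$ proves the second claim. ∎

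**Theorem 3.** Let Assumptions 1–3 hold and $\alpha T\ge1$. Algorithm 2 always satisfies $\mathsf V(x)=O(\ln^2T)$. Against opponents obeying $\mathbf m$, with probability at least $1-\gamma$,

$$
R(T)\le c\left(d^{3/2}\sqrt{T\ln(T/\gamma)/\alpha}+\mathcal R\ln T\right).
$$

Suppose that all $N$ agents have $\alpha_iT\ge1$ and run it, tuned to $V=N(1+272K\ln(8T))$. Then each agent $i$ has, with probability at least $1-\gamma$,

$$
R_i(T)\le c\sqrt{T/\alpha_i}\left(d_i^{3/2}\sqrt{\ln(T/\gamma)}+\sqrt N\ln^2T\right).
$$

*Proof.* Since $\|g_t\|\le dw_t\le d/\alpha$, Lemma 6 applies and bounds the variation. For the regret, we may assume $\mathcal R<T/K$ and $\Lambda\le\alpha T$, as the bound is otherwise trivial. Then (3) gives $1/(2T)\le\kappa\le\alpha/K$.

For every $h\in H$, Step 3 gives

$$
(1-w_t)(\nu_t-\Sigma h)\le\frac{\|a_t-h\|^2-\|a_{t+1}-h\|^2}{2\kappa}+\frac{K\kappa}2\Big(1+\frac{w_t}\alpha\Big).\tag{10}
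$$

First take $h=(b_k)_k$, for which $\Sigma h\in[2,3]$ and $\|h\|^2\le3$. Since $w_t>0$ implies $\nu_t<1$, the left side is at least $w_t-6$. Summing gives $\sum_tw_t\le19T$, and hence $\sum_tw_t^2\le19T/\alpha$.

Now fix $u$ in a $1/T$-net of $\mathcal X^\delta$ of size at most $(3T)^d$. Put $v_t=\Sigma h_t^u$ and

$$
D_t=\langle g_t,x_t-u\rangle+(1-w_t)(\nu_t-v_t).
$$

Lemma 6, (10) with $h=h_t^u$, and (5) give

$$
\sum_tD_t\le20d\sqrt{T/\alpha}+46K\mathcal R.\tag{11}
$$

Let $\mathbb E_t$ condition on the past and on $y_t$. The variational formula gives

$$
C(x_t,y_t)\le\mathbb E_t[\nu_t+w_t(J_t-\nu_t)],\qquad L(u,y_t,v_t)\ge\mathbb E_t[v_t+w_t(J(u,y_t,\xi_t)-v_t)].
$$

Let $J^\delta$ be the average of $J(\cdot,y_t,\xi_t)$ over a ball of radius $\delta$. It is convex, and $J\le J^\delta\le J+\delta$. Also $\mathbb E_t[g_t\mid\xi_t]=w_t\nabla J^\delta(x_t)$ [17]. Therefore

$$
C(x_t,y_t)-L(u,y_t,v_t)\le\mathbb E_tD_t+\delta/\alpha.\tag{12}
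$$

It remains to remove the conditional expectations. Put $\vartheta=\sqrt{\alpha\Lambda/T}/(14d)$ and $X_t=\vartheta(D_t-\nu_t+v_t)$. Then $|X_t|\le7d\vartheta w_t\le1/2$. The inequality $e^{-s-s^2}\le1-s$, valid for $|s|\le1/2$, gives $\mathbb E_t\exp(\mathbb E_tX_t-X_t-X_t^2)\le1$. Both $\nu_t$ and $v_t$ are known under $\mathbb E_t$. By Markov's inequality and a union bound over the net, with probability at least $1-\gamma$,

$$
\sum_t(\mathbb E_tD_t-D_t)\le\frac{\Lambda+\sum_tX_t^2}{\vartheta}\le c\,d\sqrt{T\Lambda/\alpha}.
$$

Combine this with (4), (11) and (12). Every action is within $2/T$ of the net, and $T\delta/\alpha\le\sqrt{T/\alpha}$. The first regret bound follows.

In self-play, $\mathsf V(x_{-i})\le\sum_{j\ne i}\mathsf V(x_j)\le V$ on every realization. Applying (2) gives the second bound. ∎

For $\alpha\le1/2$, the dependence on $T$ and $\alpha$ in self-play is optimal up to logarithms. To see this, apply Theorem 2 with $\mathbf m=0$ and regard the opponent's fixed action as an unknown parameter of the cost.

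## VII. Conclusion

We characterized the value of past samples in risk-averse online convex games through the movement of the hidden opponents at each scale. The Lipschitz assumption on the CDF reduces the cost of small moves from linear to quadratic, but it does not reduce the cost of large ones. With two-point feedback, negative momentum keeps every agent's history useful, and $\tilde O(\sqrt T)$ regret is possible without repeated play.

The results have limits. Algorithm 1 is not computationally efficient, and both methods are tuned to a known bound on the opponents' movement. We have not optimized the dependence on dimension, nor shown that the additive $\sqrt T$ is necessary when large batches make $\mathcal R$ smaller than $\sqrt T$.
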